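# A Critical Margin Constant for Fair Classification with Bounded Demographic Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing a fairness constraint from a finite sample requires estimating group-wise acceptance thresholds. Zeng, Cheng and Dobriban (2024) showed that this adds a term $n^{-(\gamma+1)/(2\gamma)}$ to the minimax risk when the mass within $\epsilon$ of the threshold lies between $U^{-1}\epsilon^\gamma$ and $U\epsilon^\gamma$. We determine exactly when this term can be removed. Throughout the range in which it dominates their bound, the minimax *exponent* jumps at the *constant* $U_*=3^{(\gamma-1)/2}$. For $U<U_*$, the rate is that of unconstrained classification, and disparity can be controlled polynomially faster than $n^{-1/2}$. For $U\ge U_*$, neither improvement is possible, even if the bound is required only for each fixed distribution. We propose a classifier that attains the fast rates without knowing $\gamma$ or $U$. Above $U_*$ it loses a logarithmic factor, which we show is unavoidable.

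## 1 Introduction

A fairness constraint concerns a population, but it has to be enforced from a sample. Under a bound on demographic disparity, the most accurate classifier accepts an individual when a regression function exceeds a group-specific threshold. The thresholds are determined by acceptance rates, and empirical acceptance rates have errors of order $n^{-1/2}$.

Zeng, Cheng and Dobriban (2024), henceforth ZCD, quantified the consequences. For $\beta$-smooth regression functions on $\mathbb R^d$ and margin exponent $\gamma\le d/\beta$, they obtained the rate
$$\phi^{\gamma+1}+n^{-(\gamma+1)/(2\gamma)},\qquad \phi=\phi_n:=n^{-\beta/(2\beta+d)},$$
for their fairness-aware excess risk. The first term is the rate without a constraint. The second is the finite-sample cost of fairness, and it dominates exactly when
$$\beta+d/2<\gamma\beta\le d. \tag{1}$$

We ask whether this cost can be avoided in the range (1). There $\gamma>1$, so the margin condition says that few individuals are close to the optimal threshold. This is a second source of information about the threshold, separate from acceptance rates. We show that it locates the threshold if and only if the margin constant $U$ is below $U_*=3^{(\gamma-1)/2}$. The resulting minimax rates are as follows.

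| | $1<U<U_*$ | $U\ge U_*$ |
|---|---|---|
| Fairness-aware excess risk | $\phi^{\gamma+1}$ | $n^{-(\gamma+1)/(2\gamma)}$ |
| Excess error plus excess disparity | $\phi^{\gamma}$, up to a power of $\log n$ | $n^{-1/2}$ |

For example, let $d=\gamma=4$ and $\beta=1$. The two rates are $n^{-5/6}$ and $n^{-2/3}$ for $U<\sqrt{27}$, and $n^{-5/8}$ and $n^{-1/2}$ for $U\ge\sqrt{27}$.

Our contributions are the following.

- **Lower bounds down to the critical constant.** We prove the lower bound of ZCD at $U=U_*$ exactly. We also strengthen it: every learning rule suffers this rate infinitely often on one fixed distribution (Theorem 1). The construction uses a Cantor set of candidate thresholds.
- **Optimal rates below the critical constant.** For $U<U_*$ we improve the rate of ZCD polynomially, in both accuracy and disparity (Theorem 4). We show that the new exponents cannot be improved (Theorem 2).
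- **The cost of not knowing the constant.** Any classifier attaining the fast rate below $U_*$ loses a logarithmic factor for large $U$ (Theorem 3). Ours loses exactly this factor.

## 2 Related Literature

**Fair Classification.** Fair Bayes-optimal classifiers are group-wise thresholding rules (Menon and Williamson, 2018). The closest work to ours is ZCD. Their two-point construction uses three touching $\ell_1$-balls, one of which shrinks with $n$, and our Cantor construction iterates this geometry. Their threshold term also appears in the upper bounds of Xue and Yu (2026). Hou and Zhang (2024) and Hu et al. (2025) control disparity with a slack of order $n^{-1/2}$. We know of no earlier result in this setting whose exponent depends on the margin constant.

**Quantiles and Modes.** The rate $n^{-1/(2\gamma)}$ for a sample quantile at a zero of the density is classical (Smirnov, 1952). Locating an extremum of a density by comparing interval counts goes back to Chernoff (1964); see Arias-Castro et al. (2021) for power-law modes. We combine pairwise comparisons by the rule of Birgé (2006).

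**Nonparametric Classification and Lower Bounds.** We use the local polynomial estimator of Audibert and Tsybakov (2007), and a variant of their hypercube. Lower bounds for a fixed distribution were studied by Antos and Lugosi (1998). We also use moment matching (Lepski et al., 1999) and a constrained-risk argument (Brown and Low, 1996).

## 3 Classification with a Bounded Demographic Disparity

We observe $n$ independent copies of $(X,A,Y)\in\mathbb R^d\times\{0,1\}^2$, where $A$ is the protected attribute. Let $p_a=\mathbb P(A=a)$ and $\eta_a(x)=\mathbb P(Y=1\mid X=x,A=a)$. A classifier $f(x,a)\in[0,1]$ gives the probability of predicting one. Its misclassification rate is $R(f)$, and
$$\mathrm{DDP}(f)=\mathbb E[f(X,1)\mid A=1]-\mathbb E[f(X,0)\mid A=0].$$
Fix $\delta\in[0,1)$. We call $f$ $\delta$-fair if $|\mathrm{DDP}(f)|\le\delta$.

It is convenient to put both groups on one axis. Define
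$$S(x,a)=(2a-1)p_a\{2\eta_a(x)-1\}\in[-1,1],\qquad Q(\cdot)=\sum_a\mathbb P\{(X,A)\in\cdot\mid A=a\}.$$
Let $\nu$ be the image of $Q$ under the score $S$. Both measures have mass two. Put $\bar f(x,1)=f(x,1)$ and $\bar f(x,0)=1-f(x,0)$. Then
$$\mathrm{DDP}(f)=\int\bar f\,dQ-1,\qquad R(f)=\text{const}-\int S\bar f\,dQ. \tag{2}$$

We work in the *non-trivial fairness-impacted regime* of ZCD, the only one in which their additional term appears. In our notation, it says that there is $t^\star>0$ with
$$\nu(\{t^\star\})=0,\qquad \nu((t^\star,\infty))=1+\delta. \tag{3}$$
The $\delta$-fair Bayes-optimal classifier $f^\star$ is then given by $\bar f^\star=I(S>t^\star)$.

## 4 Minimax Lower Bounds for Fair Classification

### 4.1 Measures of Performance

Write $v(f)=\mathrm{DDP}(f)-\delta$. By (2), the fairness-aware excess risk of ZCD is
$$d_E(f)=\int|\bar f-\bar f^\star|\,|S-t^\star|\,dQ=R(f)-R(f^\star)+t^\star v(f).$$
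We also use a loss that charges separately for error and for unfairness:
$$d_F(f)=\{R(f)-R(f^\star)\}_++\{|\mathrm{DDP}(f)|-\delta\}_+ .$$
If $v\ge0$, then $d_F=(d_E-t^\star v)_++v\ge\max(d_E,v)$, since $t^\star\le1$. If $v<0$, then $d_F\ge d_E+t^\star|v|$. Hence
$$\min(t^\star,1/2)\,(d_E+|v|)\le d_F\le d_E+2|v|. \tag{4}$$

### 4.2 Conditions on the Data Distribution

We assume (1) throughout. It implies that $\gamma>1$, that $\sqrt n\,\phi^\gamma\to0$ polynomially fast, and that $\phi^{\gamma+1}\ge1/n$.

**Definition (Parameter space).** Let $\mathcal P(U)$ be the class of distributions satisfying (3) and the following conditions.

1. *Smoothness.* Each $\eta_a$ is $\lceil\beta\rceil-1$ times continuously differentiable on $\mathbb R^d$. At every $x'$, it differs from its Taylor polynomial of that degree at $x$ by at most $L\|x'-x\|^\beta$.
2. *Strong density.* We have $p_a\ge p_{\min}$. Given $A=a$, the density of $X$ lies in $[\mu_{\min},\mu_{\max}]$ on its support $\Omega_a\subset[-D,D]^d$. Moreover, $\mathrm{vol}(\Omega_a\cap B(x,r))\ge c_\mu r^d$ for $x\in\Omega_a$ and $r\le r_\mu$.
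3. *Margin.* For $0<\epsilon\le\epsilon_0$,
$$U^{-1}\epsilon^\gamma\ \le\ \nu((t^\star,t^\star+\epsilon]),\ \ \nu([t^\star-\epsilon,t^\star))\ \le\ U\epsilon^\gamma. \tag{5}$$

These are the conditions of ZCD with the constants held fixed. Their lower margin condition is printed with exponent $1/\gamma$. For $\gamma>1$ this is incompatible with the upper one, and their proofs use the exponent $\gamma$, as in (5). They also impose a margin condition at $S=0$. Our upper bounds do not need it, and all our examples satisfy it because they have $S\ge1/8$.

Our upper bounds hold for all values of the fixed constants. For the lower bounds, we take $L,D,\mu_{\max}$ large enough and $p_{\min},\mu_{\min},c_\mu,r_\mu,\epsilon_0$ small enough, depending on $(d,\beta,\gamma,\delta,U)$. A choice that works for one $U>1$ works for all larger $U$. The symbols $c,C,\lesssim,\asymp$ involve positive constants depending only on fixed parameters, and $n$ is always sufficiently large.

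### 4.3 Lower Bounds

**Theorem 1 (At and above the critical constant).** *Let $U\ge U_*$. Every sequence of classifiers $\hat f_n$ satisfies*
$$\sup_{\mathcal P(U)}\mathbb E\,d_E(\hat f_n)\gtrsim n^{-(\gamma+1)/(2\gamma)},\qquad \sup_{\mathcal P(U)}\mathbb E\,d_F(\hat f_n)\gtrsim n^{-1/2}.$$
*Moreover, there are $P,P'\in\mathcal P(U)$, not depending on $n$, such that*
$$\limsup_n n^{(\gamma+1)/(2\gamma)}\,\mathbb E_P\,d_E(\hat f_n)>0,\qquad \limsup_n \sqrt n\,\mathbb E_{P'}\,d_F(\hat f_n)>0.$$

**Theorem 2 (Any constant).** *Let $U>1$. Every sequence of classifiers satisfies*
$$\sup_{\mathcal P(U)}\mathbb E\,d_E(\hat f_n)\gtrsim\phi^{\gamma+1},\qquad \sup_{\mathcal P(U)}\mathbb E\,d_F(\hat f_n)\gtrsim\phi^{\gamma}(\log n)^{-\gamma-1/2}.$$
*If $\gamma\beta=d$, the logarithmic factor can be omitted.*

The first bound has the familiar exponent. It still needs a proof, because the hypercube used by ZCD has an atom at $t^\star=0$ and lies outside $\mathcal P(U)$.

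**Theorem 3 (Cost of adaptation).** *For every $U\in(1,U_*)$ there is $U'<\infty$ with the following property. If $\sup_{\mathcal P(U)}\mathbb E\,d_E(\hat f_n)=O(n^{-(\gamma+1)/(2\gamma)-\iota})$ for some $\iota>0$, then*
$$\sup_{\mathcal P(U')}\mathbb E\,d_E(\hat f_n)\ge c_\iota\,(\log n/n)^{(\gamma+1)/(2\gamma)}.$$

## 5 Antimode Thresholding

### 5.1 The Threshold Is an Antimode

The inequality $U<U_*$ is equivalent to $2U<3^\gamma/U-U$. For $h\le\epsilon_0/3$, condition (5) then gives
$$\nu([t^\star-h,t^\star+h])\le2Uh^\gamma<(3^\gamma/U-U)h^\gamma\le\nu((t^\star+h,t^\star+3h]),$$
and likewise on the left. Thus a short interval centered at $t^\star$ is lighter than both adjacent intervals of the same length.

Comparing the counts in two such intervals is reliable as soon as $nh^\gamma\gg1$. Distinguishing their centers by acceptance rates requires $\sqrt n\,h^\gamma\gg1$. This difference is the source of the faster rate.

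### 5.2 The Classifier

Split the sample into two halves. If a group is missing from either half, output any classifier.

**Step 1.** From the first half, compute the group frequencies $\hat p_a$ and the local polynomial estimators $\hat\eta_a\in[0,1]$ of Audibert and Tsybakov (2007). Substitute them into the definition of $S$ to obtain $\hat S$.

**Step 2.** Let $n_a$ be the group sizes in the second half, and let $Q_n$ be the sum of its two group-wise empirical distributions. Let $\hat\nu$ be the image of $Q_n$ under $\hat S$. With $\lambda_n=4\sqrt{\log n/\min(n_0,n_1)}$, form the candidate set
$$W=\{t\in n^{-1}\mathbb Z\cap[-1,1]:\ |\hat\nu((t,\infty))-1-\delta|\le\lambda_n\}.$$

**Step 3.** For distinct $t,t'\in W$ and $h=|t-t'|/2$, say that $t'$ *challenges* $t$ if
$$\hat\nu((t'-h,t'+h))\le\hat\nu((t-h,t+h)).$$
Let $\mathrm{rad}(t)$ be the largest distance from $t$ to a challenger, or zero if there is none. Let $\hat t$ be the smallest minimizer of $\mathrm{rad}$ on $W$, with $\hat t=0$ if $W$ is empty.

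**Output** the classifier $\hat f$ defined by $\bar{\hat f}=I(\hat S>\hat t)$.

The procedure uses none of $\gamma$, $U$ and $\epsilon_0$. For comparison, let $\tilde f$ be the usual plug-in rule, with threshold $\tilde t=\min\{t\in[-1,1]:\hat\nu((t,\infty))\le1+\delta\}$.

## 6 Asymptotic Analysis of Antimode Thresholding

### 6.1 Convergence Rate and Minimax Optimality

**Theorem 4 (Upper bounds).** *Uniformly over $\mathcal P(U)$,*
$$\mathbb E\,d_E(f)\lesssim a_n^{\gamma+1}\qquad\text{and}\qquad\mathbb E\,|\mathrm{DDP}(f)-\delta|\lesssim a_n^{\gamma}$$
*in each of the following cases:*

1. *$f=\hat f$, $U<U_*$ and $a_n=\phi$;*
2. *$f=\hat f$, $U$ is arbitrary and $a_n=(\log n/n)^{1/(2\gamma)}$;*
3. *$f=\tilde f$, $U$ is arbitrary and $a_n=n^{-1/(2\gamma)}$.*

Case 3 recovers the rate of ZCD and is included for completeness. Together with (4), Theorems 1, 2 and 4 prove the table in Section 1. In particular:

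**Corollary 5 (Phase transition).** *Under (1),*
$$\inf_{\hat f_n}\sup_{\mathcal P(U)}\mathbb E\,d_E(\hat f_n)\asymp\begin{cases}n^{-(\gamma+1)\beta/(2\beta+d)},&1<U<3^{(\gamma-1)/2},\\ n^{-(\gamma+1)/(2\gamma)},&U\ge3^{(\gamma-1)/2}.\end{cases}$$

The proof of Case 1 uses only that the ratio of the two constants in (5) is below $3^{\gamma-1}$. It therefore covers every fixed distribution for which both masses in (5) are asymptotic to the same positive multiple of $\epsilon^\gamma$.

### 6.2 Asymptotic Fairness

Below $U_*$, the disparity of $\hat f$ converges to $\delta$ faster than an empirical acceptance rate converges to its mean.

For $\delta>0$, this also yields a classifier that meets the constraint exactly. Take $\phi^\gamma\ll\epsilon_n\ll n^{-1/2}$. The classifier $(1-\epsilon_n)\hat f$ is $\delta$-fair whenever $|v(\hat f)|\le\delta\epsilon_n$. By Markov's inequality, this has probability tending to one. Its expected excess error is $O(\epsilon_n)=o(n^{-1/2})$.

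## 7 Summary and Discussion

In the range (1), fairness slows the minimax rate if and only if the two constants in the margin condition may differ by a factor of at least $3^{\gamma-1}$. At that factor, two nearby points can both look like the optimal threshold, and only acceptance rates distinguish them.

Two questions remain open. Our bounds on $d_F$ below $U_*$ differ by a power of $\log n$ when $\gamma\beta<d$. We also keep $U$ fixed, and do not describe the risk when $U$ approaches $U_*$ with $n$. Finally, our examples, like the two-point example of ZCD, have supports that narrow at the decision boundary when $d\ge2$. We make no claim about how often (1) holds in applications.

# Appendix

## Additional Notation and Definitions

**Symmetric distributions.** In all our examples, $p_a=1/2$, $X$ is independent of $A$, and $\eta_a=1/2+(2a-1)\sigma$ for a function $\sigma$. Then $S(x,a)=\sigma(x)$, and $\nu$ is twice the law of $\sigma(X)$. For $B\subset\mathbb R^d$ we write $Q(B)=2\,\mathbb P(X\in B)$.

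The support always contains the cubes
$$B_-=[-2,-1]\times[0,1]^{d-1},\qquad B_+=[2,3]\times[0,1]^{d-1}.$$
On $B_\pm$ the density is constant, $\sigma=1/4\pm1/8$, and $Q(B_\pm)\ge(1-\delta)/2$. We always have $1/4\le t^\star\le5/16$. Let $\bar f_\pm$ be the $Q$-average of $\bar f$ over $B_\pm$. Restricting the integral in $d_E$ to the two cubes and using (4) gives
$$(1-\bar f_++\bar f_-)+|v(f)|\le C\,d_F(f). \tag{6}$$

Put $\alpha=d/\gamma\ge\beta$. Fix a smooth nondecreasing function $\Psi$ with $\Psi(s)=s$ for $|s|\le1/16$ and $\Psi(s)=\pm1/8$ for $\pm s\ge1/2$.

**Sets of candidate thresholds.** Given a small $\Delta_0>0$, let $\Delta_{k+1}=\Delta_k^{\gamma+2}$. The level-0 interval is $[0,\Delta_0]$. Each level-$k$ interval has two children of length $\Delta_{k+1}$, one at each end. They are separated by a level-$k$ *gap* of length $g_k=\Delta_k-2\Delta_{k+1}\ge\Delta_k/2$. Let $K$ be the resulting Cantor set, which is Lebesgue null. We also allow $\Delta_k=0$ for all $k\ge1$, in which case $K=\{0,\Delta_0\}$. In both cases, put
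$$\varrho(s)=\gamma\,\mathrm{dist}(s,K)^{\gamma-1}.$$

## A Additional Lemmas

Lemmas A.1 and A.2 hold for all sufficiently small $\Delta_0$, with constants that do not depend on $\Delta_0$. All three lemmas are proved in Section D.

**Lemma A.1 (Realization).** *Fix $M\ge1$ and $b\in(0,1/16]$ with $2Mb^\gamma\le(1-\delta)/2$. For each measurable $w:[-b,b]\to[1,M]$ and each $t\in K$, there is a symmetric distribution $P[w,t]$ with the following properties.*

1. *It satisfies the smoothness and strong density conditions, and (3) holds with $t^\star=1/4+t$.*
2. *For $|s|\le b$, the density of $\nu$ at $1/4+s$ is $w(s)\varrho(s)$. All other mass comes from $B_\pm$.*
3. *The function $\sigma$ does not depend on $(w,t)$. Off $B_\pm$, the density of $X$ is $w(\sigma-1/4)$ times a function that does not depend on $(w,t)$.*

**Lemma A.2 (Two thresholds).** *Let $P=P[w,t]$ and $P'=P[w',t']$, with $|t-t'|\le\Delta\le\Delta_0$. Suppose that a gap of length at least $\Delta/2$ lies between $t$ and $t'$, and that $\tau:=\int|w-w'|\varrho\lesssim\Delta^{2\gamma}$. Then $\chi^2(P',P)\lesssim\Delta^{2\gamma}$, and every classifier satisfies*
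$$d_E^P(f)+d_E^{P'}(f)\ge2c_1\Delta^{\gamma+1},\qquad d_F^P(f)+d_F^{P'}(f)\ge2c_1\Delta^{\gamma}.$$

**Lemma A.3 (Score errors).** *Let $P\in\mathcal P(U)$, $V=S-t^\star$ and $e=|\hat S-S|+1/n$. For $Q$-almost every $z$ and every $u>0$,*
$$\mathbb P(e(z)\ge u)\le C\exp(-cu^2/\phi^2). \tag{7}$$
*For fixed $\xi>0$, $k\in\{0,1\}$ and all $r\ge\phi$,*
$$\int|V|^k\,\mathbb P\{e\ge\xi\max(r,|V|)\}\,dQ\le Cr^{\gamma+k}\exp(-cr^2/\phi^2). \tag{8}$$

## B Proofs of Results in Section 4

### B.1 Proof of Theorem 1

It suffices to treat $U=U_*$.

**Construction.** Let $K$ be the Cantor set. A sequence $\omega=(\omega_k)_{k\ge0}$ of bits selects a child at each level, and so determines a point $t_\omega\in K$. Consider the gap of the level-$k$ interval containing $t_\omega$, and let $J_k(\omega)$ be the third of this gap farthest from $t_\omega$. This set depends only on $\omega_0,\dots,\omega_k$, and $\int_{J_k(\omega)}\varrho=(g_k/3)^\gamma$. Define
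$$w_\omega=U_*\Big(1+\sum_{k\ge0}\Delta_k^\gamma\,I_{J_k(\omega)}\Big),\qquad P_\omega=P[w_\omega,t_\omega],$$
using Lemma A.1 with $M=2U_*$.

We verify (5) with constant exactly $U_*$ for $\epsilon\le b/2$. By reflection, it is enough to consider the right side of $t=t_\omega$.

**Upper margin bound.** Since $t\in K$, we have $\mathrm{dist}(s,K)\le|s-t|$. On $J_k(\omega)$, we even have $\mathrm{dist}(s,K)\le|s-t|/2$. The sets $J_k(\omega)$ are disjoint, and $1+\Delta_0^\gamma\le2^{\gamma-1}$ for small $\Delta_0$. Hence $w_\omega(s)\varrho(s)\le U_*\gamma|s-t|^{\gamma-1}$ everywhere, and integration gives the upper bound.

**Lower margin bound.** Since $U_*3^{1-\gamma}=1/U_*$, we must show that
$$F(\epsilon):=U_*^{-1}\int_t^{t+\epsilon}w_\omega\varrho\ \ge\ 3^{1-\gamma}\epsilon^\gamma .$$
Fix $\Lambda>3$ with $2^{1-\gamma}(1-2/\Lambda)^\gamma\ge3^{1-\gamma}$. If $\epsilon>\Lambda\Delta_0$, then $\mathrm{dist}(s,K)\ge s-t-\Delta_0$ gives $F(\epsilon)\ge(\epsilon-\Delta_0)^\gamma$, which suffices.

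Otherwise, choose $k$ with $\Lambda\Delta_{k+1}<\epsilon\le\Lambda\Delta_k$. Let $\omega^{(k)}$ be $\omega$ with bit $k$ flipped, and put $t'=t_{\omega^{(k)}}$. Points of $K$ outside the level-$k$ interval of $t$, if there are any, are at distance at least $g_{k-1}\ge2\epsilon$ from $t$. Points of $K$ inside it are within $\Delta_{k+1}$ of $t$ or $t'$. Therefore
$$\mathrm{dist}(s,K)\ge\mathrm{dist}(s,\{t,t'\})-\Delta_{k+1},\qquad s\in(t,t+\epsilon).$$

*Case (a): $t'\notin(t,t+\epsilon)$.* Then $\mathrm{dist}(s,\{t,t'\})\ge\min(s-t,\,t+\epsilon-s)$. By the choice of $\Lambda$,
$$F(\epsilon)\ge2(\epsilon/2-\Delta_{k+1})^\gamma\ge3^{1-\gamma}\epsilon^\gamma .$$

*Case (b): $t'\in(t,t+\epsilon)$.* Cut the interval at $(t+t')/2$ and $t'$, into pieces of lengths $l_1,l_2,l_3$. The interval also contains $J_k(\omega)$. By convexity,
$$\begin{aligned}F(\epsilon)&\ge\sum_{i=1}^3(l_i-\Delta_{k+1})_+^\gamma+\Delta_k^\gamma(g_k/3)^\gamma\\ &\ge3^{1-\gamma}(\epsilon-3\Delta_{k+1})^\gamma+6^{-\gamma}\Delta_k^{2\gamma}\\ &\ge3^{1-\gamma}\epsilon^\gamma-3\gamma\Lambda^{\gamma-1}\Delta_k^{2\gamma+1}+6^{-\gamma}\Delta_k^{2\gamma}.\end{aligned}$$
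For small $\Delta_0$, the last term outweighs the one before it. Thus $P_\omega\in\mathcal P(U_*)$ for every $\omega$.

**Testing one bit.** The pair $P_\omega,P_{\omega^{(k)}}$ satisfies Lemma A.2 with $\Delta=\Delta_k$, because
$$\tau\le2U_*\sum_{j\ge k}\Delta_j^{2\gamma}\lesssim\Delta_k^{2\gamma}.$$
For $n\le\Delta_k^{-2\gamma}$, the Kullback–Leibler divergence between the $n$-fold products is therefore bounded. The two error probabilities of any test then sum to at least a constant $2c_2>0$ (Tsybakov, 2009, Theorem 2.2). Put
$$q_{k,n}(\omega)=P_\omega^{\otimes n}\{d_E^{P_\omega}(\hat f_n)\ge c_1\Delta_k^{\gamma+1}\}.$$
By Lemma A.2, the events for $\omega$ and $\omega^{(k)}$ cover the sample space. Hence
$$q_{k,n}(\omega)+q_{k,n}(\omega^{(k)})\ge2c_2.$$

Taking $\Delta_0=n^{-1/(2\gamma)}$ and $k=0$ proves the minimax bound for $d_E$.

Next, fix $\Delta_0$, let $n_k=\lfloor\Delta_k^{-2\gamma}\rfloor$, and draw the bits of $\omega$ independently and uniformly. Then $\mathbb E_\omega q_{k,n_k}(\omega)\ge c_2$ for all $k$. Since $q_{k,n}\le1$, the reverse Fatou lemma gives an $\omega$ with $\limsup_kq_{k,n_k}(\omega)\ge c_2$. This proves the claim for a fixed distribution.

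For $d_F$, repeat the argument with $\Delta_k^\gamma$ in place of $\Delta_k^{\gamma+1}$. ∎

### B.2 Proof of Theorem 2

**Construction.** Let $H(u)=-|u|^\alpha$ for $u<0$, $H(u)=0$ on $[0,1]$, and $H(u)=(u-1)^\alpha$ for $u>1$. Fix a small $b>0$. Give $X$ the density $d2^{-d}$ on the two pyramids
$$\{x:\ 0<|H(x_1)|\le b,\ \ |x_i|\le\mathrm{dist}(x_1,[0,1])\text{ for }i\ge2\}.$$
In each pyramid, the set $\{|H(x_1)|\le\epsilon\}$ has volume $2^{d-1}\epsilon^\gamma/d$, and hence $Q$-mass exactly $\epsilon^\gamma$.

Let $h=n^{-1/(2\beta+d)}$, and let $q$ be an odd integer to be chosen. Let $m$ be the largest $d$-th power of an integer with $mh^d\le(\phi/q)^\gamma$. Our choices of $q$ will give $m\ge1$, so $mh^d\asymp(\phi/q)^\gamma$.

Divide $[0,m^{1/d}h]^d$ into $m$ cells of side $h$, with centers $z_j$. Call the concentric cubes of side $h/2$ *islands*. Give them the density $\mu_0=\min\{(U-1)/2,\,1/2400\}$, so that each has probability $\pi=\mu_0(h/2)^d$.

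Take a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. For $\phi/q\le|\theta_j|\le\phi$, put
$$\sigma_\theta(x)=\tfrac14+\Psi(H(x_1))+\sum_{j=1}^m\theta_j\,\psi\Big(\frac{x-z_j}{h}\Big),\qquad T(\theta)=\frac{\#\{j:\theta_j>0\}}{m}.$$
Complete the symmetric distribution $P_\theta$ by
$$Q(B_+)=1+\delta-b^\gamma-2m\pi T,\qquad Q(B_-)=1-\delta-b^\gamma-2m\pi(1-T).$$
Then (3) holds with $t^\star=1/4$. We check the other conditions.

- *Smoothness.* This holds because $\alpha\ge\beta$, $|\theta_j|\le h^\beta$, and the bumps have disjoint supports.
- *Margin.* The islands affect (5) only when $\epsilon\ge\phi/q$. They then add at most $2m\pi\le(U-1)\epsilon^\gamma$.
- *Strong density.* The pyramids and the cubes $B_\pm$ are fixed convex bodies. Let $x$ lie in an island. For $r\le2\sqrt d\,m^{1/d}h$, the islands fill a fixed fraction of $B(x,r)$. For larger $r\le1$, this ball contains $B(0,r/2)$, a fixed fraction of which lies in the left pyramid.

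Thus $P_\theta\in\mathcal P(U)$.

**The bound for $d_E$.** Take $q=1$, so that $\theta\in\{\pm\phi\}^m$. Here $m\ge1$ because $\gamma\beta\le d$. If $\bar f_j$ is the $Q$-average of $\bar f$ on island $j$, then
$$d_E(f)\ge2\pi\phi\sum_j|\bar f_j-I(\theta_j>0)|.$$
Changing one sign gives a $\chi^2$-divergence of at most $C(\pi\phi^2+\pi^2)\le C/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) yields the lower bound $cm\pi\phi\asymp\phi^{\gamma+1}$.

**The bound for $d_F$.** Take $q=1$ if $\gamma\beta=d$, so that $m=1$. Otherwise, let $q$ be the least odd integer exceeding $\log n$, so that $1\le m\le n$.

Let $\tilde P_\theta$ be $P_\theta$ with the masses of $B_\pm$ frozen at their values for $T=0$. Its measure $\tilde Q$ does not depend on $\theta$. Since $\chi^2(\tilde P_\theta,P_\theta)\lesssim\phi^{2\gamma}$,
$$\mathrm{TV}(\tilde P_\theta^{\otimes n},P_\theta^{\otimes n})\lesssim\sqrt n\,\phi^\gamma=o(q^{-1/2}). \tag{9}$$

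Put $\tilde v(f)=\int\bar f\,d\tilde Q-1-\delta$. Under $P_\theta$, we have $v(f)=\tilde v(f)-2m\pi T(\bar f_+-\bar f_-)$. Let $\hat T$ be the projection of $\tilde v(\hat f_n)/(2m\pi)$ onto $[0,1]$. By (6),
$$m\pi\,|\hat T-T|\lesssim d_F(\hat f_n). \tag{10}$$

Define two priors under which the $\theta_j$ are independent copies of $\phi(2Z-q)/q$. Here $Z$ is $\mathrm{Binomial}(q,1/2)$, conditioned to be even under prior 0 and odd under prior 1. The sum $\sum_i(-1)^i\binom qi p(i)$ vanishes for polynomials $p$ of degree below $q$, so the priors share their moments of order below $q$. On the other hand, the identity $\sum_{i\le k}(-1)^i\binom qi=(-1)^k\binom{q-1}{k}$ gives
$$|\mathbb E_0T-\mathbb E_1T|=2^{1-q}\binom{q-1}{(q-1)/2}\ge\frac1{2\sqrt q}.$$

Under $\tilde P_\theta$, condition on all $(X_i,A_i)$, whose law does not depend on $\theta$. Replace $Y_i$ by $1-Y_i$ when $A_i=0$. The $N_j$ labels in island $j$ are then $\mathrm{Bernoulli}(3/4+\theta_j)$. Their likelihood ratio against $\theta_j=0$ is $\prod_i(1+\theta_j\varepsilon_i)$, where $\varepsilon_i=\frac{16}3(Y_i-\frac34)$. Under $\theta_j=0$, the $\varepsilon_i$ are independent and centered, with variance $16/3<6$.

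Expand the product into orthogonal terms. The squared $L^2$-distance between the two averaged likelihood ratios is at most
$$4\sum_{l\ge q}\binom{N_j}{l}(6\phi^2)^l.$$
We have $\mathbb E\binom{N_j}{l}\le(n\pi)^l$ and $6n\pi\phi^2\le1/400$, so the expectation of this quantity is at most $8\cdot400^{-q}$. Summing over islands, the two mixtures of $\tilde P_\theta^{\otimes n}$ are within total variation distance $2m\,20^{-q}\le1/(8\sqrt q)$. By (9), the mixtures of $P_\theta^{\otimes n}$ are within $1/(4\sqrt q)$. Hence
$$\mathbb E_0|\hat T-T|+\mathbb E_1|\hat T-T|\ge|\mathbb E_0T-\mathbb E_1T|-|\mathbb E_0\hat T-\mathbb E_1\hat T|\ge\frac1{4\sqrt q}.$$
By (10), the maximal risk is at least $cm\pi q^{-1/2}\asymp\phi^\gamma q^{-\gamma-1/2}$. ∎

### B.3 Proof of Theorem 3

Choose $\kappa\ge3$ with $\{(\kappa-1)/(\kappa+1)\}^\gamma\ge1/U$, and put $U'=\kappa^{\gamma-1}$. Let $K=\{0,\Delta\}$, and define $w$, with values in $[1,U']$, by
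$$w(s)\varrho(s)=\gamma\min(|s|,\kappa|s-\Delta|)^{\gamma-1}.$$
Let $P=P[w,0]$ and $P'=P[w,\Delta]$.

This density is at most $\gamma|s|^{\gamma-1}$, with equality outside $(s_1,s_2)=(\frac{\kappa\Delta}{\kappa+1},\frac{\kappa\Delta}{\kappa-1})$. The mass within $\epsilon$ on either side of zero therefore lies between $(s_1/s_2)^\gamma\epsilon^\gamma$ and $\epsilon^\gamma$. Hence $P\in\mathcal P(U)$.

On either side of $\Delta$, the mass within $\epsilon$ is at most $U'\epsilon^\gamma$. It is at least $3^{1-\gamma}\epsilon^\gamma$, by cutting the interval into two or three pieces as in Section B.1. Hence $P'\in\mathcal P(U')$.

Take $\Delta^{2\gamma}=c\log n/n$, with $c$ so small that Lemma A.2 gives $1+\chi^2(P'^{\otimes n},P^{\otimes n})\le n^{\iota/2}$. Let $\mathcal F=\{d_E^P(\hat f_n)\ge c_1\Delta^{\gamma+1}\}$. By Markov's inequality, $P^{\otimes n}(\mathcal F)=O(n^{-\iota})$. By the Cauchy–Schwarz inequality,
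$$P'^{\otimes n}(\mathcal F)\le\{n^{\iota/2}P^{\otimes n}(\mathcal F)\}^{1/2}\to0.$$
Outside $\mathcal F$, Lemma A.2 gives $d_E^{P'}(\hat f_n)\ge c_1\Delta^{\gamma+1}$, which proves the claim. ∎

## C Proof of Theorem 4

By (3) and (5), $Q(|V|\le u)\le Cu^\gamma$ for all $u>0$.

**Reduction to the threshold.** Let $\bar f=I(\hat S>t)$, where $t$ may depend on the data. Wherever $\bar f\ne\bar f^\star$, we have $|V|\le e+|t-t^\star|$. Thus at least one of the following holds:
$$|V|\le\phi,\qquad |V|\le2|t-t^\star|,\qquad e\ge\tfrac12\max(\phi,|V|).$$
By (8), for $k\in\{0,1\}$,
$$\mathbb E\int|V|^k|\bar f-\bar f^\star|\,dQ\lesssim\phi^{\gamma+k}+\mathbb E|t-t^\star|^{\gamma+k}.$$
The left side equals $\mathbb E\,d_E(f)$ for $k=1$, and bounds $\mathbb E|v(f)|$ for $k=0$. Since $\phi\le a_n$, it suffices to prove $\mathbb E|t-t^\star|^{\gamma+k}\lesssim a_n^{\gamma+k}$. Events of probability $O(n^{-2})$ can be ignored, because $|t-t^\star|\le2$ and $a_n^{\gamma+k}\ge1/n$.

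**Localization.** Condition on the group labels in the second half. We may assume $n_0,n_1\ge cn$. Let
$$G=\sup_t|Q_n(S>t)-\nu((t,\infty))|,\qquad u_n=\phi\log n.$$
Let $\mathcal E$ be the event that $G\le\lambda_n/2$ and that $e\le u_n$ at every point of the second half. By (7) and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\mathbb P(\mathcal E^c)=O(n^{-2})$. On $\mathcal E$,
$$\nu((t+u_n,\infty))-G\le\hat\nu((t,\infty))\le\nu((t-u_n,\infty))+G\qquad\text{for all }t. \tag{11}$$

By (1), $u_n=o(n^{-1/(2\gamma)})$. Combining (11) with the lower bound in (5) gives, on $\mathcal E$,
$$|\tilde t-t^\star|\le u_n+(UG)^{1/\gamma},\qquad |t-t^\star|\le u_n+(2U\lambda_n)^{1/\gamma}\quad\text{for all }t\in W. \tag{12}$$
Fix a grid point $t^\circ$ within $1/n$ of $t^\star$. By (11),
$$|\hat\nu((t^\circ,\infty))-1-\delta|\le Cu_n^\gamma+\lambda_n/2\le\lambda_n,$$
so $t^\circ\in W$ on $\mathcal E$. Case 2 now follows from (12). So does Case 3, because the DKW inequality gives $\mathbb E\,G^p\lesssim n^{-p/2}$ for each $p>0$.

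**Comparisons at one scale.** Now let $U<U_*$. Choose $\xi\in(0,1)$ so small that, with $\kappa=(1+\xi)/(1-\xi)$,
$$5\zeta:=U^{-1}(3/\kappa)^\gamma-3U\kappa^\gamma>0.$$
For $\phi\le r\le\epsilon_0/3$, define
$$C_0=\{|V|\le\kappa r\},\qquad C_\pm=\{\kappa r<\pm V\le3r/\kappa\},\qquad E_r=\{e\ge\xi\max(r,|V|)\}.$$
By (5), $Q(C_\pm)-Q(C_0)\ge5\zeta r^\gamma$.

Let $\mathcal G_r$ be the event that $|Q_n-Q|\le\zeta r^\gamma$ on each of $C_0,C_+,C_-$, and that $Q_n(E_r)\le\zeta r^\gamma$. The first three sets have mass $O(r^\gamma)$, and we apply Bernstein's inequality to them. For $E_r$, we use Markov's inequality, the independence of the two halves, and (8). This gives
$$\mathbb P(\mathcal G_r^c)\le C\exp(-cnr^\gamma)+C\exp(-cr^2/\phi^2)\le C\exp(-cr/\phi),$$
where the last step uses $n\phi^\gamma\ge1$ and $\gamma>1$.

Let $h\in[r,(1+\xi)r]$ and $\hat V=\hat S-t^\circ$. Outside $E_r$, we have $|\hat V-V|<\xi\max(r,|V|)$. Consequently,
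$$\{|\hat V|<h\}\subset C_0\cup E_r,\qquad C_\pm\setminus E_r\subset\{h<\pm\hat V<3h\}.$$
On $\mathcal G_r$, it follows that
$$Q_n(h<\pm\hat V<3h)-Q_n(|\hat V|<h)\ge5\zeta r^\gamma-4\zeta r^\gamma>0.$$
Thus, on $\mathcal G_r$, no point $t^\circ\pm2h$ with $h\in[r,(1+\xi)r]$ challenges $t^\circ$.

**Summing over scales.** Work on $\mathcal E$. If $\hat t\ne t^\circ$, one of these points challenges the other. Since $\hat t$ minimizes $\mathrm{rad}$,
$$|\hat t-t^\circ|\le\max\{\mathrm{rad}(\hat t),\mathrm{rad}(t^\circ)\}=\mathrm{rad}(t^\circ).$$
By (12), $\mathrm{rad}(t^\circ)/2\le\epsilon_0/3$. Put $r_j=(1+\xi)^j\phi$. If $\mathrm{rad}(t^\circ)/2\in[r_j,r_{j+1}]$, then $\mathcal G_{r_j}$ fails. For every fixed $p>0$, we conclude that
$$\mathbb E\big[|\hat t-t^\circ|^pI_{\mathcal E}\big]\le(2\phi)^p+C\sum_{j\ge0}(2r_{j+1})^p\exp\{-c(1+\xi)^j\}\lesssim\phi^p .$$
This proves Case 1. ∎

## D Proofs of Lemmas

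### D.1 Proof of Lemma A.1

**The score.** Construct $K'$ in the same way as $K$, with lengths $\ell_k=\Delta_k^{1/\alpha}$. For small $\Delta_0$, its gaps have lengths $g_k'\in[\ell_k/2,\ell_k]$, so $g_k\asymp(g_k')^\alpha$.

Fix an increasing bijection $H_0$ of $[0,1]$ that is smooth with positive derivative on $(0,1)$, equals $y^\alpha$ near zero, and equals $1-(1-y)^\alpha$ near one. Define an increasing bijection $H$ of $\mathbb R$ as follows.

- It maps each point of $K'$ to the corresponding point of $K$.
- It maps each gap of $K'$ onto the corresponding gap of $K$ by an affinely rescaled copy of $H_0$.
- It equals $-|u|^\alpha$ for $u<0$, and $\Delta_0+(u-\ell_0)^\alpha$ for $u>\ell_0$.

Put $\rho(u)=\mathrm{dist}(u,K')$ and $j_0=\lceil\beta\rceil-1$. By scaling, off $K'$ we have
$$\mathrm{dist}(H,K)\asymp\rho^\alpha,\qquad H'\asymp\rho^{\alpha-1},\qquad|H^{(j)}|\lesssim\rho^{\alpha-j}\quad(1\le j\le j_0+1). \tag{13}$$
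Set $\sigma(x)=1/4+\Psi(H(x_1))$.

**Smoothness.** Suppose that two points of $K'$ last share an interval at level $k$. They are at least $\ell_k/2$ apart, and their images are at most $\Delta_k=\ell_k^\alpha$ apart. For a point outside $K'$, pass through the endpoint of its gap or half-line that faces the other point. This gives
$$|H(u)-H(u_0)|\lesssim|u-u_0|^\alpha\qquad\text{for all }u_0\in K',\ u\in\mathbb R.$$
Since $j_0<\alpha$, induction using (13) shows that $H^{(j)}$ exists, is continuous, and vanishes on $K'$ for $1\le j\le j_0$. In all cases,
$$|H^{(j_0)}(u)-H^{(j_0)}(u_0)|\lesssim|u-u_0|^{\alpha-j_0}\qquad\text{for }u_0\in K'. \tag{14}$$

Let $u,u'\in[-2,3]$ be distinct. If $|u-u'|\le\rho(u)/2$, then (13) and $\alpha\ge\beta$ give
$$|H^{(j_0)}(u)-H^{(j_0)}(u')|\lesssim\rho(u)^{\beta-j_0-1}|u-u'|\lesssim|u-u'|^{\beta-j_0}.$$
Otherwise, both points are within $3|u-u'|$ of one point of $K'$, and (14) gives the same bound. Finally, $\Psi$ is smooth, and $\Psi\circ H$ is constant on $(-\infty,-1]$ and on $[2,\infty)$. Hence $\sigma$ satisfies the smoothness condition, uniformly in $\Delta_0$.

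**The support.** Assume $\Delta_0\le b/2$, and let
$$\mathcal N=\{x:\ |H(x_1)|\le b,\ \ |x_i|\le\rho(x_1)\text{ for }i\ge2\}.$$
Apart from the null set $K'\times\{0\}$, it consists of a double pyramid over each gap and a pyramid at each end. Each piece is convex, with volume comparable to the $d$-th power of its diameter. By dilation about $y$, a piece of diameter at least $cr$ that contains $y$ meets $B(y,r/2)$ in volume $\gtrsim r^d$.

Given $x\in\mathcal N$ and $r\le1$, let $k$ be the first level with $\ell_k\le r/(2\sqrt d)$. The end pyramids and the pieces of level below $k$ have diameter at least $cr$. If $x$ lies in one of them, take $y=x$. Otherwise, $x_1$ lies in a level-$k$ interval. An endpoint $u_0$ of that interval gives a tip $y=(u_0,0,\dots,0)$ of such a piece, with $\|x-y\|\le r/2$. In both cases, $\mathrm{vol}(\mathcal N\cap B(x,r))\gtrsim r^d$.

**The density.** By (13), the image of Lebesgue measure on $\mathcal N$ under $x\mapsto H(x_1)$ has density
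$$(2\rho)^{d-1}/H'\asymp\rho^{d-\alpha}=\rho^{\alpha(\gamma-1)}\asymp\varrho(H).$$
Give $X$ the density $w(H)\varrho(H)H'/\{2(2\rho)^{d-1}\}$ on $\mathcal N$. It is bounded above and below by positive constants, and it gives $\nu$ the required density.

Since $0\in K$, we have $Q(\mathcal N)\le2Mb^\gamma\le(1-\delta)/2$. Complete the distribution by
$$Q(B_+)=1+\delta-\int_t^bw\varrho,\qquad Q(B_-)=1-\delta-\int_{-b}^tw\varrho. \tag{15}$$
Both masses are at least $(1-\delta)/2$, and (3) holds with $t^\star=1/4+t$. ∎

### D.2 Proof of Lemma A.2

Assume $t<t'$; the other case is symmetric. Put $\Gamma=\int_t^{t'}w\varrho$, so that $\Gamma\asymp\Delta^\gamma$. By (15),
$$|(Q'-Q)(B_\pm)\mp\Gamma|\le\tau.$$
The two distributions have the same regression functions, and their densities on $\mathcal N$ have ratio $w'/w$. Thus
$$\chi^2(P',P)\lesssim\tau+(\Gamma+\tau)^2\lesssim\Delta^{2\gamma}.$$

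Consider the set where $\sigma-1/4$ lies in the middle third of the gap. There, $\bar f^\star=1$ under $P$ and $\bar f^\star=0$ under $P'$, and the score is at least $\Delta/6$ from both thresholds. Both $Q$ and $Q'$ dominate the measure on $\mathcal N$ corresponding to $w\equiv1$, which gives this set mass $\gtrsim\Delta^\gamma$. Since $|\bar f-1|+|\bar f|=1$, the bound for $d_E$ follows.

By (2), $v^{P'}(f)-v^P(f)=\int\bar f\,d(Q'-Q)$, which is within $3\tau$ of $\Gamma(\bar f_+-\bar f_-)$. Therefore, by (6),
$$\Gamma-3\tau\le|v^P(f)|+|v^{P'}(f)|+\Gamma(1-\bar f_++\bar f_-)\lesssim d_F^P(f)+d_F^{P'}(f).$$
For small $\Delta$, the left side is at least $c\Delta^\gamma$. ∎

### D.3 Proof of Lemma A.3

Theorem 3.2 of Audibert and Tsybakov (2007) states the following under our smoothness and strong density conditions. With $N$ observations, a Gaussian kernel and bandwidth $N^{-1/(2\beta+d)}$, their estimator satisfies
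$$\mathbb P(|\hat\eta(x)-\eta(x)|\ge u)\le C\exp(-cN^{2\beta/(2\beta+d)}u^2)$$
for all $u>0$ and almost every $x$ in the support, uniformly over the class.

Apply this in each group, conditionally on the group labels of the first half. By Hoeffding's inequality, both groups have size at least $cn$ except with probability $C\exp(-cn)$, and $\mathbb P(|\hat p_a-p_a|\ge u)\le2\exp(-cnu^2)$. Moreover,
$$|\hat S-S|\le2|\hat\eta_a-\eta_a|+|\hat p_a-p_a|.$$
Since $e\le3$ and $1/n\le\phi^2$, these facts give (7).

For (8), split the integral into $\{|V|\le r\}$ and the shells $\{2^jr<|V|\le2^{j+1}r\}$, $j\ge0$. Using $Q(|V|\le u)\le Cu^\gamma$ and (7), the integral is at most
$$C\sum_{j\ge0}(2^{j+1}r)^{\gamma+k}\exp(-c\xi^24^jr^2/\phi^2).$$
Since $r\ge\phi$, this is bounded by the right side of (8). ∎
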